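\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{The Trade-off Between Memory, Samples and Accuracy\\
in Estimating the Spectral Gap of a Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long a reversible Markov chain on $d$ states must be observed in order to estimate
its relaxation time within a factor $C$, when one sample path is read once with $S$ bits of
memory. With unlimited memory about $1/(\gamma\pi_m)$ steps are enough, where $\gamma$ is the
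spectral gap and $\pi_m$ is the smallest stationary probability. We prove that, for $C\ge5$ and
every memory size from polylogarithmic to linear, the answer is
$(d/S)^{\Theta(1/C)}/(\gamma\pi_m)$ up to logarithmic factors. For small memory we also find
the leading constant: with $d^{o(1)}$ bits and $d^{1+\alpha}/\gamma$ steps of a chain with
uniform stationary distribution, the best achievable factor lies between $2/\alpha-4$ and
$2/\alpha+1$. The latter lower bound comes from a general theorem, which says that a
small-memory observer of a randomly relabelled chain sees only the times at which states repeat.
\end{abstract}

\section{Introduction and related work}

\subsection{Introduction and contribution}
An experimenter watches a reversible Markov chain on $d$ states, whose transition matrix $P$ is
unknown, and wants an upper confidence bound on its relaxation time $t_r=1/\gamma$. The
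estimator of Hsu et al.~\cite{Hsu} needs only about $1/(\gamma\pi_m)$ steps, but it stores an
empirical transition matrix. Combes and Touati~\cite{CT} showed that polylogarithmic memory is
enough for consistency. Their {\tt UCPI} algorithm estimates $\tr(P^k)$ from the frequency with
which the chain returns to its starting state. They closed their paper by asking for the
optimal trade-off between computation and statistical accuracy. We answer this question for a
single sample path, taking memory as the computational resource.

\subsubsection{Our contribution}
Let $T^\star(S,C)$ be the minimax number of steps needed to estimate $t_r$ within a factor $C$
with $S$ bits, measured in units of $1/(\gamma\pi_m)$. We omit logarithmic factors in this
summary.

(a) We determine $T^\star$ for all memory sizes, up to the constant in the exponent:
\[
 (d/S)^{\frac1{C+5}}\ \lesssim\ T^\star(S,C)\ \lesssim\ (d/S)^{\frac4{C-4}} .
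\]
At the statistically optimal sample size, a constant factor therefore requires nearly linear
memory. Whether one has $(\ln d)^{O(1)}$ or $d^{0.99}$ bits, the best factor at that sample size
is $\Theta(\ln d/\ln\ln d)$.

(b) For small memory we obtain the leading constant of the exponent:
\[
 (d/S^7)^{\frac2{C+4}}\ \lesssim\ T^\star(S,C)\ \lesssim\ d^{\frac2{C-1}} ,
\]
where the lower bound is proved for chains with uniform stationary distribution. The upper bound
is attained by a trace estimator, so the approach of~\cite{CT} is optimal up to an additive
constant in $C$.

(c) The upper bounds come from two algorithms, {\tt RLPI} (Return List Power Iteration) and
{\tt LCT} (Local Collision Test). They do not need to know the stationary distribution, and they
need no separation between the second and third eigenvalues.

\subsection{Related work}

\subsubsection{Estimation with unlimited memory}
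Hsu et al.~\cite{Hsu} reach relative error $\epsilon$ with $\tO(1/(\gamma\pi_m\epsilon^2))$
steps. They also prove a lower bound of order $d\ln d/\gamma+1/\pi_m$, and the chains behind our
Theorem~\ref{th:lowerall} are a variant of theirs. Non-reversible chains are treated
in~\cite{WK}.

\subsubsection{Trace methods}
The error bound for {\tt UCPI} is of order $d^{(1+r)/2}n^{-(1-r)/2}$, where
$r=\ln\lambda_2/\ln\lambda_3$, and it degenerates as $\lambda_3$ approaches $\lambda_2$. On a
single path, each Bernoulli trial of {\tt UCPI} costs a hitting time. {\tt RLPI} keeps the idea
of~\cite{CT} of minimizing an upper confidence bound over $k$, but it extracts $d$ trials from
each cover time. Return probabilities are also used for spectral densities~\cite{CKSV} and in
random-order graph streams~\cite{KKP}.

\subsubsection{Collision methods}
Counting collisions between random walks goes back to~\cite{GR,Batu}, and our variance
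computation is the usual one for $\ell_2$ testing~\cite{CDVV}. Multiplying empirical matrices
from successive blocks of data is the streaming power method~\cite{MCJ}. {\tt LCT} combines
these two ideas with a search for the states that carry the second eigenvector.

\subsubsection{Memory lower bounds}
Trade-offs of the form $Sn\gtrsim d$ are known for uniformity testing~\cite{DGKR}, and for
telling one expander from two with random walk queries~\cite{Shen}. They give no information
once $n\ge d$, which is the only relevant range here. We know of no earlier result showing that
limited memory increases the minimax path length for estimating the spectral gap. Our proof of
Theorem~\ref{th:lowerall} follows the hide-and-seek arguments of~\cite{Shamir,BGMNW}. In
Theorem~\ref{th:pattern} we accumulate divergence along the stream as in~\cite{DGKR,JT}, and we
control each step by an extractor-type estimate in the spirit of~\cite{GRT}.

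\medskip
Section~\ref{sec:model} fixes the model and Section~\ref{sec:alg} describes the algorithms.
Section~\ref{sec:analysis} states the bounds, Section~\ref{sec:ext} treats other assumptions,
and Section~\ref{sec:concl} lists what remains open. The theorems are proved in the appendix.

\section{Model}\label{sec:model}

\subsection{Definitions}
Let $\Omega=\{1,\dots,d\}$. Let $P$ be irreducible, reversible with respect to $\pi$, and lazy
($P(x,x)\ge1/2$). Its eigenvalues are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_d\ge0$. We write
\[
 \lambda_\star=\lambda_2=e^{-\theta_\star},\qquad \gamma=1-\lambda_\star,\qquad
 t_r=1/\gamma,\qquad \pi_m=\min_x\pi(x).
\]
Given $\gamma_0\in(0,1)$ and $\pi_0\in(0,1/d]$, let $\mathcal P$ be the class of such chains with
$\gamma\ge\gamma_0$ and $\pi_m\ge\pi_0$. Throughout, $d$ exceeds a universal constant and
$2\le C\le\ln d$. Since $\tr P\ge d/2$, we have $\lambda_\star\ge1/4$, and so
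$\gamma_0\le\theta_\star\le\ln4$.

Put $\Lambda=\ln(d/(\gamma_0\pi_0))$. The letter $c$ denotes universal constants, and $\tO$ hides
a factor $\Lambda^c$. No hidden constant depends on $C$.

\subsection{Computational model}
We work in the Unique Sample Path (USP) model of~\cite{CT}. An \emph{$S$-bit algorithm} knows
$d,\gamma_0,\pi_0$ and $C$. It reads $X_0,\dots,X_n$ once, and between two observations its
memory takes at most $2^S$ values. Its output is a function of its final memory. The update rule
may be random and may depend on time, and the lower bounds do not restrict its running time.

The algorithm is a \emph{$C$-estimator} if its output $\hat t_r$ satisfies
\[
 \PP(t_r\le\hat t_r\le C\,t_r)\ge3/4
\]
for every $P\in\mathcal P$ and every initial distribution. Let $n^\star(S,C)$ be the least $n$
for which an $S$-bit $C$-estimator exists, and let
\[
 T^\star(S,C)=\gamma_0\pi_0\,n^\star(S,C).
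\]
Our algorithms output a number $\hat\ell$ with
\begin{equation}\label{eq:goal}
 \lambda_\star\le\hat\ell\le\lambda_\star^{1/C}.
\end{equation}
Because $(1-\gamma)^{1/C}\le1-\gamma/C$, the estimate $\hat t_r=1/(1-\hat\ell)$ then lies in
$[t_r,Ct_r]$.

We write \emph{w.h.p.}\ for ``with probability at least $1-e^{-\Lambda^2/c}$''. This notion is
stable under intersections of $e^{O(\Lambda)}$ events. The law of the path from any initial
distribution has density at most $1/\pi_0$ with respect to the stationary law. For the upper
bounds we may therefore assume that the chain is stationary.

\section{The RLPI and LCT Algorithms}\label{sec:alg}

\subsection{Epochs}
An \emph{epoch at lag $k$} is a sequence $Y_i=X_{t+ik}$, $i=0,\dots,N$, where
\[
 N=\Big\lceil\frac{\Lambda^{10}}{\pi_0\min(1,k\gamma_0)}\Big\rceil .
\]
All our lags are $\tO(1/\gamma_0)$, so an epoch lasts $\tO(1/(\gamma_0\pi_0))$ steps. Let $N_x$
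be the number of $i<N$ with $Y_i=x$. Put $\hat\pi(x)=N_x/N$, and let $\hat Q(x,y)$ be the
fraction of these indices for which $Y_{i+1}=y$. Neither $\hat\pi$ nor $\hat Q$ is stored.

For a row vector $v$, put $\|v\|^2=\sum_xv(x)^2/\pi(x)$. With $\epsilon_0=\Lambda^{-4}$, call the
epoch \emph{regular} if
\[
 |\hat\pi(x)-\pi(x)|\le\epsilon_0\pi(x)\ \text{ for all }x,\qquad
 \|v(\hat Q-P^k)\|\le\epsilon_0\|v\|\ \text{ for all }v .
\]
Epochs are regular w.h.p.\ (Fact~\ref{fact:regular}).

\subsection{Retrieving traces from a single path}
The frequency of the event $Y_i=Y_{i-1}$ estimates $\sum_x\pi(x)P^k(x,x)$. This is not the trace,
and $\pi$ is too large to store. We remove the weights by remembering each return until the same
state is next seen. Define the \emph{return list} by $L_0=\emptyset$ and
\[
 L_i=\begin{cases}L_{i-1}\cup\{Y_i\}&\text{if }Y_i=Y_{i-1},\\
 L_{i-1}\setminus\{Y_i\}&\text{otherwise.}\end{cases}
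\]

\begin{proposition}\label{prop:list}
Fix $i$. On an extended probability space there is a random set $L^*\supseteq L_i$ which contains
each $x$ independently with probability $P^k(x,x)$, and which is independent of the path from
$Y_i$ onwards. If $Y_1,\dots,Y_i$ visit every state, then $L^*=L_i$.
\end{proposition}
\begin{proof}
Condition on the path from $Y_i$ onwards. By reversibility, $Y_i,Y_{i-1},\dots,Y_0$ is a chain
with matrix $P^k$. Generate it by the stack construction~\cite{Bill}: each state $x$ has a stack
of independent draws from $P^k(x,\cdot)$, and each departure from $x$ uses the next draw. Let
$L^*$ be the set of states $x$ whose first draw is $x$. Then $L_i=L^*\cap\{Y_1,\dots,Y_i\}$.
\end{proof}

Thus $\EE|L^*|=\tr(P^k)$, and the list is short whenever the trace is small. For several epochs
we generate all observed states backwards in time, with fresh stacks for each epoch. The sets
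$L^*$ attached to the ends of the epochs are then independent.

\subsection{Statement of RLPI}
Put $\epsilon=\frac13(23d)^{-1/(C-1)}$ and $b=\ln(d/\epsilon)$. The lags are $k_1=1$ and
$k_{j+1}=\lceil k_j(1+\frac1{2b})\rceil$, up to the first one that is at least $b/\gamma_0$.
\begin{enumerate}
\item For all lags $k$ in parallel, maintain the return list during each of
$I=\lceil\Lambda^2/\epsilon^2\rceil$ successive epochs. Abandon a lag if its list ever has more
than $\Lambda^2$ elements.
\item For each remaining lag, let $\hat m_k$ be the average size of the $I$ final lists.
\item Output $\hat\ell=\min\{1,\ \min_k(\hat m_k+\epsilon-1)_+^{1/k}\}$.
\end{enumerate}

\subsection{Using more memory}
Suppose that the second eigenvector is spread over about $K$ states. From one of these states,
slow mixing can be detected by counting collisions among a little more than $\sqrt K$ walks. We
simulate such walks by stored \emph{tokens}, which move once per epoch. If $K$ is large, we can
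afford to test $d/K$ random states. If $K$ is small we cannot, but then the return list contains
one of the $K$ states fairly often, so we test the states in the list.

\subsection{Statement of LCT}
The inputs are $C\ge5$ and a threshold $K_0\in[1,d]$. Put
\[
 \kappa=C-1,\qquad \beta=\frac12+\frac1{C-2}<1,\qquad w=\frac1{6\Lambda^2}.
\]
Let $\theta$ range over the numbers $\gamma_0(C/\kappa)^j\le\ln4$, $j\ge0$. Let $K$ and $p$ range
over the integer powers of two with $1\le K\le d$ and $\pi_0/2<p\le1/K$. For each triple
$(\theta,K,p)$ put
\[
 m=\lceil1/\theta\rceil,\qquad \rho_-=e^{-m\theta}\in[\tfrac1{4e},\tfrac1e],\qquad
 \rho_+=\rho_-^{1/\kappa}.
\]
Let $k$ and $k'$ be the least positive integers such that
\[
 1024\,\rho_-^{2k}\le\delta:=\frac{\rho_+^{2k}w^2}{200K},\qquad \rho_-^{k'}\le\frac1{K_0},
\]
and let $R=\lceil\Lambda/(\delta\sqrt K)\rceil$. For all triples in parallel, perform
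$\lceil\Lambda^8K_0^{1/\kappa}\rceil$ successive rounds as follows, stopping a triple at its
first alarm.
\begin{enumerate}
\item \emph{Candidates.} If $K\ge K_0$, draw $\lceil d/K\rceil$ independent uniform states.
Otherwise take the final return list of an epoch at lag $k'm$, and raise an alarm if that list
ever has more than $\Lambda^2d/K_0$ elements.
\item \emph{Tokens.} Give each candidate $x$ a total of $\lceil\Lambda^2\rceil$ families of
tokens. A family has two groups of $R$ tokens placed at $x$, and two groups of $R$ reference
tokens. During an epoch at lag $m$, place each reference token at $Y_i$ for an independent
uniform index $i<N$.
\item \emph{Transport.} Run $k$ epochs at lag $m$. In each of them, a token at $y$ independently
selects a uniform index $i<N$ with $Y_i=y$, by reservoir sampling. It moves to $Y_{i+1}$ when the
epoch ends, and stays at $y$ if there is no such index.
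\item \emph{Filter.} Run one more epoch at lag $m$, and let $V=\{y:p/2\le\hat\pi(y)\le4p\}$.
Membership in $V$ is computed only for candidates and token positions.
\item \emph{Test.} For a family, let $\hat a_1,\hat a_2$ be the empirical distributions of the
first two groups, and $\hat b_1,\hat b_2$ those of the reference groups. Put
\[
 U=\sum_{y\in V}\big(\hat a_1(y)-\hat b_1(y)\big)\big(\hat a_2(y)-\hat b_2(y)\big).
\]
Raise an alarm if some candidate $x\in V$ has $U>\delta/2$ in more than half of its families.
\end{enumerate}
Let $\hat\theta$ be the largest $\theta$ for which no triple raised an alarm, or $0$ if there is
none. Output $\hat\ell=e^{-\hat\theta/\kappa}$.

\section{Analysis}\label{sec:analysis}

\subsection{Upper bounds}
\begin{theorem}\label{th:rlpi}
{\tt RLPI} uses $\tO(1)$ bits and $\tO\big(d^{2/(C-1)}/(\gamma_0\pi_0)\big)$ steps. For every
$P\in\mathcal P$, its output satisfies \eqref{eq:goal} w.h.p.
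\end{theorem}

\begin{theorem}\label{th:lct}
For $C\ge5$, {\tt LCT} uses $\tO(dK_0^{\beta-1})$ bits and
$\tO\big(K_0^{1/(C-1)}/(\gamma_0\pi_0)\big)$ steps. For every $P\in\mathcal P$, its output
satisfies \eqref{eq:goal} w.h.p.
\end{theorem}

\subsection{Lower bounds}
The first lower bound covers all memory sizes. Its hard chains contain one state that is left a
little more than $C$ times more slowly than the others.

\begin{theorem}\label{th:lowerall}
If $\gamma_0\le(\ln d)^{-3}$ and $1\le S\le d$, then
$T^\star(S,C)\ge\Lambda^{-c}(d/S)^{1/(C+5)}$.
\end{theorem}

For small memory and large $C$, this exponent is half of that in Theorem~\ref{th:rlpi}. To close
the gap we need chains in which a suspicious state cannot be checked by waiting for its next
visit. The following theorem provides them. For a permutation $\sigma$ of $\Omega$ and a path
$\omega=(\omega_1,\dots,\omega_l)$, write
$\sigma\omega=(\sigma(\omega_1),\dots,\sigma(\omega_l))$. The \emph{pattern} of $\omega$ is the
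set of pairs $s<t$ with $\omega_s=\omega_t$.

\begin{theorem}\label{th:pattern}
Let $Q$ be a doubly stochastic matrix on $\Omega$ with entries at most $1/K$, where $K\ge1$. Let
$\omega^1,\dots,\omega^n$ be independent paths of $Q$ with uniform initial states, each having a
prescribed number of states that is at most $H$. Let $\sigma,\sigma_1,\dots,\sigma_n$ be
independent uniform permutations. For an $S$-bit algorithm, let $\mu$ and $\mu'$ be the laws of
the final memory on the streams
\[
 \sigma\omega^1,\dots,\sigma\omega^n\qquad\text{and}\qquad
 \sigma_1\omega^1,\dots,\sigma_n\omega^n .
\]
Then
\[
 \KL(\mu\,\|\,\mu')\le c\,\frac{n\,(S+\ln d)^{7/2}H^6(\ln d)^3}{d\sqrt K}.
\]
\end{theorem}

The second stream carries no information beyond the patterns of the paths. So when $K$ is much
larger than $S^7H^{12}$, the algorithm sees only returns, even after it has met every state many
times. It then suffices to build two chains with different gaps and nearly equal return
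probabilities.

\begin{theorem}\label{th:lowersmall}
Let $d$ be a power of two, $\pi_0=1/d$, $\gamma_0\le(\ln d)^{-3}$ and $1\le S\le d^{1/7}$. Then
\[
 T^\star(S,C)\ge\Lambda^{-c}(d/S^7)^{2/(C+4)}.
\]
\end{theorem}

\subsection{The trade-off}
\begin{corollary}\label{cor:main}
If $\gamma_0\le(\ln d)^{-3}$, $5\le C\le\ln d$ and $\Lambda^c\le S\le d$, then
\[
 \frac{\Lambda^{-c}}{\gamma_0\pi_0}\Big(\frac dS\Big)^{\frac1{C+5}}\ \le\ n^\star(S,C)\ \le\
 \frac{\Lambda^{c}}{\gamma_0\pi_0}\Big(\frac dS\Big)^{\frac4{C-4}} .
\]
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{th:lowerall}. Let $B=\Lambda^{c'}d/S$ for a large universal $c'$,
and put $K_0=B^{1/(1-\beta)}=B^{2(C-2)/(C-4)}$. If $K_0\le d$, then {\tt LCT} fits in $S$ bits,
and $K_0^{1/(C-1)}\le B^{2/(C-4)}$. Otherwise use {\tt RLPI}, and note that
$d^{2/(C-1)}\le K_0^{2/(C-1)}\le B^{4/(C-4)}$.
\end{proof}

Solving these bounds for $S$ or for $C$ gives the following statements.

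\begin{corollary}
Let $d\to\infty$ along powers of two, with $\pi_0=1/d$ and
$d^{-O(1)}\le\gamma_0\le(\ln d)^{-3}$. Assume $S\ge\Lambda^c$.
\begin{enumerate}
\item[(i)] Let $n=d(\ln d)^a/\gamma_0$, for a large enough constant $a$. Any constant factor
requires $S\ge d/(\ln d)^{O(1)}$, and $S=d$ bits give the factor $5$. If $S\le d^{1-\eta}$ for a
fixed $\eta>0$, the best achievable factor is $\Theta(\ln d/\ln\ln d)$.
\item[(ii)] Let $n=d^{1+\alpha}/\gamma_0$, for a fixed $\alpha\in(0,1/3)$, and let $S=d^{o(1)}$.
Every fixed factor $C>2/\alpha+1$ is achievable, and no fixed factor $C<2/\alpha-4$ is.
\end{enumerate}
\end{corollary}

\section{Extensions}\label{sec:ext}

\subsection{Non-lazy chains}
A path of any reversible aperiodic chain can be converted online into a path of $(I+P^2)/2$. If
$\lambda_\star$ now denotes the largest modulus of a non-trivial eigenvalue, the gap of the new
chain is $(1-\lambda_\star^2)/2$, which lies between $(1-\lambda_\star)/2$ and $1-\lambda_\star$.
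Both algorithms therefore estimate the absolute spectral gap within a factor $2C$.

\subsection{Separation between the RTF and USP models}
In the Random Transition Function (RTF) model of~\cite{CT}, one may draw a transition from any
chosen state. For a fixed chain and $n\to\infty$, the reduction in~\cite{CT} runs {\tt UCPI} on a
single path at negligible cost. No such reduction holds for general algorithms uniformly in $d$.

Indeed, let $\pi_0=1/d$ and fix $C\ge5$. In the RTF model, run {\tt LCT} with $K_0=1$,
$V=\Omega$ and $p$ the power of two in $(1/(2d),1/d]$. Place the reference tokens uniformly, move
all tokens by direct simulation, and process the candidates one at a time. The proof of
Theorem~\ref{th:lct} applies with $\hat\pi=\pi$ and $\hat Q=P^m$. This gives a $C$-estimator with
$\tO(d^\beta)$ bits and $\tO(d/\gamma_0)$ transitions. With the same memory,
Theorem~\ref{th:lowerall} shows that a single path must be longer by a factor
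$d^{(1-\beta)/(C+5)}$, up to logarithms.

\section{Conclusion}\label{sec:concl}
Estimating the relaxation time within a factor $C$ from one path, with $S$ bits, multiplies the
sample complexity by $(d/S)^{\Theta(1/C)}$. For small memory, trace estimators achieve the
optimal factor up to an additive constant. We have not determined the leading constant of the
exponent when $S$ is a power of $d$, nor the trade-off for factors $C$ close to $1$. It also
remains open whether adaptive RTF algorithms can reach a constant factor with polylogarithmic
memory and $\tO(d/\gamma)$ transitions.

\appendix

\section{Preliminary technical lemmas}

Besides the inequalities of Chernoff, Azuma and Pinsker, we use three known results.

\begin{fact}[Bernstein's inequality for chains~\cite{Paulin}]\label{fact:bern}
Consider $N$ successive states of a stationary reversible chain with nonnegative spectrum and
gap $g$. For $\epsilon\le1$, the number $N_x$ of visits to $x$ satisfies
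$\PP(|N_x-N\pi(x)|\ge\epsilon N\pi(x))\le c\exp(-\epsilon^2N\pi(x)g/c)$.
\end{fact}

\begin{fact}[Matrix Freedman inequality~\cite{Tropp}]\label{fact:freedman}
Let $\Xi_i$ be $d\times d$ martingale differences of spectral norm at most $a$. Let
$\mathcal E$ be the event that the sums of the conditional expectations of $\Xi_i\Xi_i^\top$ and
of $\Xi_i^\top\Xi_i$ both have norm at most $v$. Then
$\PP(\|\sum_i\Xi_i\|_{\rm op}\ge t,\ \mathcal E)\le2d\exp(-t^2/(2v+2at/3))$.
\end{fact}

\begin{fact}[Burkholder and dual Doob inequalities~\cite{Burk,Garsia}]\label{fact:burk}
Let $r\ge2$, and let $\|\cdot\|_r$ be the $L^r$ norm. For martingale differences $D_i$, and for
arbitrary random variables $A_i\ge0$ and a filtration $(\mathcal F_i)$,
\[
 \Big\|\sum_iD_i\Big\|_r\le r\Big\|\Big(\sum_iD_i^2\Big)^{1/2}\Big\|_r,\qquad
 \Big\|\sum_i\EE[A_i|\mathcal F_i]\Big\|_r\le r\Big\|\sum_iA_i\Big\|_r .
\]
\end{fact}

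The next estimate is of the same kind as those in~\cite{Hsu,WK}.

\begin{fact}\label{fact:regular}
An epoch is regular w.h.p.
\end{fact}
\begin{proof}
The gap of $Q=P^k$ is at least $\frac12\min(1,k\gamma_0)$, so Fact~\ref{fact:bern} gives the
condition on $\hat\pi$. Let $D=\diag(\pi)$, let $e_x$ be the standard column vectors, and put
\[
 \Xi_i=D^{-1/2}e_{Y_i}\big(e_{Y_{i+1}}^\top-Q(Y_i,\cdot)\big)D^{-1/2}.
\]
These are martingale differences of norm at most $2/\pi_0$, and
\[
 D^{1/2}(\hat Q-Q)D^{-1/2}=\diag\big(\pi(x)/N_x\big)\sum_{i<N}\Xi_i .
\]
The second condition for regularity says that this matrix has spectral norm at most
$\epsilon_0$. Conditionally on the past, with $Y_i=x$, reversibility gives
\[
 \EE\,\Xi_i\Xi_i^\top\preceq\frac{e_xe_x^\top}{\pi(x)\pi_0},\qquad
 \EE\,\Xi_i^\top\Xi_i\preceq\diag_y\Big(\frac{Q(x,y)}{\pi(x)\pi(y)}\Big)
 \preceq\frac{\diag_y(Q(y,x))}{\pi(x)\pi_0}.
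\]
When $N\pi(x)/2\le N_x\le2N\pi(x)$ for all $x$, both sums have norm at most $2N/\pi_0$, and
$\pi(x)/N_x\le2/N$. Apply Fact~\ref{fact:freedman} with $t=\epsilon_0N/2$.
\end{proof}

The \emph{advantage} of a test is the difference between its acceptance probabilities under two
hypotheses.

\begin{fact}\label{fact:slow}
Consider two hypotheses, each a distribution over reversible chains with $\pi_m\ge\pi_0$ and over
their initial laws. Suppose that the gap equals $g\ge2\gamma_0$ under one hypothesis and exceeds
$Cg$ under the other. Then some $S$-bit test has advantage at least $0.4$ and reads only
$n'\le1+10\gamma_0n^\star(S,C)/g$ states.
\end{fact}
\begin{proof}
Put $s=\gamma_0/g$ and replace each chain $P$ by $(1-s)I+sP$, which belongs to $\mathcal P$. For a
$C$-estimator, the test $\hat t_r\ge1/\gamma_0$ has advantage at least $1/2$. The slowed chain
makes a transition of $P$ whenever an independent coin of bias $s$ shows heads. More than
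$10sn^\star$ heads occur with probability at most $0.1$. Hence some fixed coin sequence with at
most $10sn^\star$ heads gives advantage at least $0.4$. With this sequence, each state of the
original chain is fed to the estimator a prescribed number of times, which needs no extra memory.
\end{proof}

\section{Proof of Theorem~\ref{th:rlpi}}
There are $O(\Lambda^2)$ lags, each $\tO(1/\gamma_0)$, and $I=\tO(d^{2/(C-1)})$. This gives the
bounds on memory and path length.

W.h.p.\ all epochs are regular, so they visit every state. By Proposition~\ref{prop:list},
$I\hat m_k$ then coincides with a sum of independent Bernoulli variables whose mean is
$I\tr(P^k)\ge I(1+\lambda_\star^k)$. By Chernoff's inequality, this sum falls below
$I(1+\lambda_\star^k-\epsilon)$ with probability at most $e^{-I\epsilon^2/4}$. Hence
$\hat\ell\ge\lambda_\star$ w.h.p.

Let $k$ be the first lag with $k\theta_\star\ge b$. It exists because $\theta_\star\ge\gamma_0$,
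and $k\theta_\star\le b+\frac12+\ln4\le b+2$. For this lag, $\tr(P^k)\le1+de^{-b}=1+\epsilon$.
Proposition~\ref{prop:list} and Chernoff's inequality show that w.h.p.\ the lag is never
abandoned and $\hat m_k\le1+2\epsilon$. Since $23>3e^2$,
\[
 \hat\ell^{\,kC}\le(3\epsilon)^C=\frac{3\epsilon}{23d}\le e^{-b-2}\le\lambda_\star^k .
\]
This proves \eqref{eq:goal}. \qed

\section{Proof of Theorem~\ref{th:lct}}

\paragraph{Resources.}
There are $\tO(1)$ triples. The condition defining $k$ reads
$\rho_+^{-2k(\kappa-1)}\ge204800K/w^2$, and $\rho_+^{-2(\kappa-1)}\in[e,(4e)^2]$. Hence
$k=O(\Lambda)$, $\rho_+^{-2k}=\tO(K^{1/(C-2)})$ and $R=\tO(K^\beta)$. Similarly $k'=O(\Lambda)$ and
$\rho_+^{k'}\ge(4eK_0)^{-1/\kappa}$. A round has $\tO(d/\max(K,K_0))$ candidates, and so
$\tO(dK_0^{\beta-1})$ tokens, each using $O(\Lambda)$ bits. It lasts $O(\Lambda)$ epochs. This
gives the stated resources.

\paragraph{Reduction.}
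We prove that for each $\theta$, w.h.p., there is no alarm if $\theta_\star\ge\theta$, and there is
an alarm if $\theta_\star\le\theta/\kappa$. The grid has ratio $C/\kappa$, and
$\theta_\star\in[\gamma_0,\ln4]$. It follows that
$\theta_\star\kappa/C\le\hat\theta\le\kappa\theta_\star$, which is \eqref{eq:goal}.

Fix $\theta$, and put $Q=P^m$ and $\rho=\lambda_\star^m$. The two cases are $\rho\le\rho_-$ and
$\rho\ge\rho_+$. W.h.p.\ all epochs are regular. Consider a round whose epochs in steps 2--4 are
regular. Let $\hat\pi$ be the empirical distribution in step~2, and let
$W=\hat Q_1\cdots\hat Q_k$ be the product of the empirical matrices in step~3.

Given the path and the candidates, the final positions of the tokens are independent. Their laws
are $\delta_xW$ and $\hat\pi W$, where $\delta_x$ is the point mass at $x$. For the norm
$\|\cdot\|$, each $\hat Q_j$ has norm at most $1+\epsilon_0$. It preserves the space of row
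vectors with zero sum, on which its norm is at most $\rho+\epsilon_0$. Note also that
$k\epsilon_0=o(w)$, and that
\begin{equation}\label{eq:V}
 \{y:p\le\pi(y)<2p\}\subseteq V\subseteq\{y:p/4\le\pi(y)\le8p\}.
\end{equation}

\paragraph{Accuracy of the test.}
For a candidate $x$, let $a$ and $b$ be the restrictions of $\delta_xW$ and $\hat\pi W$ to $V$.
Write $|\cdot|$ for the Euclidean norm, and put $D_x=|a-b|^2$. By \eqref{eq:V},
$|b|^2\le8p\|\hat\pi W\|^2\le16/K$. Hence $s:=|a+b|\le\sqrt{D_x}+8/\sqrt K$. Since $\delta K\le1$,
this gives $s/R\le9\max(D_x,\delta)/\Lambda$.

The two vectors $\hat a_j-\hat b_j$, restricted to $V$, are independent. They have mean $a-b$ and
covariance $\Sigma\preceq\diag(a+b)/R$. Thus $\EE U=D_x$, and
\[
 \operatorname{Var}U=\tr\Sigma^2+2(a-b)\Sigma(a-b)^\top\le\frac{s^2}{R^2}+\frac{2sD_x}{R}
 =O\Big(\frac{\max(D_x,\delta)^2}{\Lambda}\Big).
\]
By the inequalities of Chebyshev and Chernoff, w.h.p.\ a candidate $x\in V$ raises an alarm if
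$D_x\ge\delta$, and raises none if $D_x\le\delta/4$.

\paragraph{The case $\rho\le\rho_-$.}
Here $\tr(Q^{k'})\le1+d/K_0$. By Proposition~\ref{prop:list}, w.h.p.\ step~1 raises no alarm. For
$x\in V$ we have $\|\delta_x-\hat\pi\|^2\le4/\pi(x)\le16/p$, and so
\[
 D_x\le8p\,\|(\delta_x-\hat\pi)W\|^2\le8p\,(\rho_-+\epsilon_0)^{2k}\,\frac{16}p
 \le256\rho_-^{2k}\le\frac\delta4 .
\]
Hence w.h.p.\ step~5 raises no alarm either.

\paragraph{The case $\rho\ge\rho_+$: many states would raise an alarm.}
Let $\phi$ be an eigenfunction for $\lambda_\star$ with $\sum_x\pi(x)\phi(x)^2=1$. States with
$|\phi|<1/2$ contribute at most $1/4$ to this sum, and $|\phi|\le\pi_0^{-1/2}$ everywhere. Classify
the other states by the sign of $\phi$ and by the dyadic intervals containing $|\phi|$ and $\pi$.
There are at most $4\Lambda^2$ classes, so some class $A$ has $\sum_A\pi\phi^2\ge w$. Therefore
\begin{equation}\label{eq:A}
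 \pi(A)\min_A\phi^2\ge w/4 .
\end{equation}
Consider the triple with $K\le|A|<2K$ and $p\le\pi<2p$ on $A$. It is one of those used by the
algorithm, since $Kp\le\pi(A)\le1$. By \eqref{eq:V}, $A\subseteq V$.

Put $f(x)=(\delta_x-\hat\pi)W\one_A$. For $B\subseteq A$ we have $\sum_B\pi f=v_BW\one_A$, where
$v_B=\pi\one_B-\pi(B)\hat\pi$ and $\pi\one_B$ denotes $\pi$ restricted to $B$. The vector $v_B$ has
zero sum and norm at most $(1+\epsilon_0)\sqrt{\pi(B)}$. Since
$|v\one_A|\le\|v\|\sqrt{\pi(A)}$ for every $v$,
\begin{equation}\label{eq:upperB}
 \sum_{x\in B}\pi(x)f(x)\le2\rho^k\sqrt{\pi(B)\pi(A)} .
\end{equation}
On vectors with zero sum, $W-Q^k$ has norm at most $(\rho+\epsilon_0)^k-\rho^k=o(w)\rho^k$.
Replacing $W$ by $Q^k$ and $\hat\pi$ by $\pi$ therefore changes $v_AW\one_A$ by
$o(w)\rho^k\pi(A)$. After this replacement, every term of the spectral expansion is nonnegative,
and we keep only the term of $\phi$. Since $\phi$ has constant sign on $A$, \eqref{eq:A} yields
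\[
 \sum_{x\in A}\pi(x)f(x)\ge\rho^k\Big(\sum_A\pi\phi\Big)^2-o(w)\rho^k\pi(A)
 \ge\frac w5\,\rho^k\pi(A).
\]
Let $A'=\{x\in A:f(x)\ge\rho^kw/10\}$. Then $\sum_{A'}\pi f\ge\rho^k\pi(A)w/10$, and
\eqref{eq:upperB} gives $\pi(A')\ge\pi(A)w^2/400$. Consequently
\begin{equation}\label{eq:Aprime}
 |A'|\ge\frac{Kw^2}{800},\qquad \sum_{A'}\pi\phi^2\ge\frac{w^3}{1600}.
\end{equation}
By the Cauchy--Schwarz inequality, every $x\in A'$ has $D_x\ge f(x)^2/|A|\ge\delta$.

\paragraph{The case $\rho\ge\rho_+$: one of these states is a candidate.}
If $K\ge K_0$, the candidates are independent of the path. By \eqref{eq:Aprime}, those of one round
miss $A'$ with probability at most $\exp(-w^2/800)$.

If $K<K_0$, expose the rounds backwards in time. The regularity of steps 2--4 and the set $A'$ are
determined by epochs that come after step~1. The set $L^*$ of step~1 is independent of all later
epochs and of the later sets $L^*$. By the spectral expansion,
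$Q^{k'}(x,x)\ge\rho^{k'}\pi(x)\phi(x)^2$. So \eqref{eq:Aprime} shows that $L^*$ misses $A'$ with
conditional probability at most $\exp(-\rho_+^{k'}w^3/1600)$.

There are at least $\Lambda^8K_0^{1/\kappa}$ rounds, and w.h.p.\ each final list equals its set
$L^*$. In both cases, w.h.p.\ either step~1 raises an alarm or some round has a candidate in
$A'$. Such a candidate raises an alarm w.h.p. \qed

\section{Proof of Theorem~\ref{th:lowerall}}

\paragraph{The chains.}
Let $\pi(x)=\pi_0$ for $x<d$, and give the remaining mass to state $d$. For rates $r_x\in(0,1)$,
put
\[
 P(x,y)=(1-r_x)\one\{x=y\}+r_x\frac{\pi(y)r_y}{\bar r},\qquad \bar r=\sum_y\pi(y)r_y .
\]
This chain is reversible with respect to $\pi$. Let $q=1/(C+3)$ and $q'=q/(C+1)$. Under the null
hypothesis all rates equal $q$, and the gap is $q$. Under the alternative, one uniformly chosen
state $i<d$ has rate $q'$ instead.

Under the alternative, $\one_{\{i\}}-\pi_0$ is an eigenfunction of $I-P$ with eigenvalue
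$g=qq'/\bar r$. The centred functions vanishing at $i$ have eigenvalue $q$. We have
$2\gamma_0\le q'\le g\le q'/(1-1/d)<q/C$. By Fact~\ref{fact:slow}, it suffices to bound from below
the number $n'$ of states read by a test with advantage $0.4$. We may assume that $n'\le d/\pi_0$.

\paragraph{Blocks.}
Independently for each $x$, let \emph{sojourns} at $x$ arrive as a Poisson process of rate
$\pi(x)r_x/(q\pi_0)$. Give each of them an independent length $l\ge1$, with probability
$r_x(1-r_x)^{l-1}$. Concatenating the sojourns in order of arrival gives a path of $P$. Only the
process of state $i$ differs between the null hypothesis and alternative $i$.

Under both hypotheses, a given sojourn is at $i$ with probability at most $\pi_0$. The advantage is
thus at most $2n'\pi_0$, so $n'\pi_0\ge0.2$. Put $T=\lceil2n'\pi_0\rceil\le7n'\pi_0$.

A \emph{block} consists of the sojourns arriving in one unit of time. The total arrival rate is at
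least $1/\pi_0-1$, so the first $T$ blocks contain at least $n'$ states with probability $1-o(1)$.
After adding a position counter, we obtain a test that reads $T$ blocks, keeps
$S'=S+O(\Lambda)$ bits between blocks, and has advantage at least $1/3$.

\paragraph{The likelihood ratio.}
Let $Z_x$ be the arrival times and lengths of the sojourns at $x$ in one block. Write $\PP_0$ for
the null law and $\PP_i$ for the law under alternative $i$. If $Z_i$ has lengths $l_1,l_2,\dots$,
its likelihood ratio is
\[
 \mathcal L=e^{1-q'/q}\prod_j\Big(\frac{q'}q\Big)^2\Big(\frac{1-q'}{1-q}\Big)^{l_j-1}
 \le e\prod_j(1-q)^{-(l_j-1)} .
\]
Put $z=(1-q)^{-q}$. Then $1/z\ge1-q^2/(1-q)=1-q/(C+2)$, and so
\[
 \EE_i\,z^{l-1}=\frac{q'}{1-(1-q')z}\le\frac{q'}{q'-q/(C+2)}=C+2 .
\]
Under $\PP_i$, the number of sojourns in $Z_i$ is Poisson with mean $1/(C+1)$. Hence
$\EE_i\mathcal L^q\le e^2$, and $\PP_i(\mathcal L>\Gamma)\le e^2\Gamma^{-q}$ for all $\Gamma>0$.

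\paragraph{Hybrids.}
In hybrid $j$, the first $j$ blocks follow $\PP_0$ and the others follow $\PP_i$. Let $M$ be the
memory after $j$ null blocks. Let $t(Z_i)$ be the total variation distance between the law of $M$
given $Z_i$, taken from block $j$, and the unconditional law of $M$. Hybrids $j-1$ and $j$ differ
only in the law of this $Z_i$. The distance between their outputs is therefore at most
\[
 \EE_i\,t(Z_i)\le\PP_i(\mathcal L>\Gamma)+\sqrt{\Gamma\,\EE_0\,t(Z_i)^2}
 \le e^2\Gamma^{-q}+\sqrt{\Gamma\,I(Z_i;M)/2},
\]
where the last step is Pinsker's inequality and the mutual information is computed under $\PP_0$.

The $Z_x$ are independent, so $\sum_iI(Z_i;M)\le S'\ln2$. Average over $i$, sum over $j$, and take
$\Gamma=(d/S')^{(C+3)/(C+5)}$. This gives
\[
 \frac13\le T\Big(e^2\Gamma^{-q}+\sqrt{\Gamma S'/d}\Big)\le63\,n'\pi_0\,(S'/d)^{1/(C+5)} .
\]
Since $g\ge1/(2\ln^2d)$ and $n'\ge0.2d$, the theorem follows from Fact~\ref{fact:slow}. \qed

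\section{Proof of Theorem~\ref{th:pattern}}
Let $\omega$ be one of the paths. For all positions $t$, all positions $s\ne s'$, and all states
$a,b$,
\begin{equation}\label{eq:spread}
 \PP(\omega_t=a)=\frac1d,\quad
 \PP(\omega_s=a,\ \omega_{s'}=b)\le\frac1{dK},\quad
 \PP(\omega_t=a,\ \omega_s=\omega_{s'})\le\frac1{dK}.
\end{equation}
For the last bound, expose the path outwards from position $t$, using $Q$ forwards and $Q^\top$
backwards. Each newly exposed state takes any given value with probability at most $1/K$.

Fix a set $E$ of sequences, and put $F(\sigma)=\PP(\sigma\omega\in E\mid\sigma)$. Let
$r=S+2\log_2d$. For the transposition $(a\,b)$, write
$\Delta_{ab}(\sigma)=F(\sigma)-F(\sigma\circ(a\,b))$.

We use the following description of Doob martingales. Let $\mathcal F_i$ be generated by
$\sigma(1),\dots,\sigma(i)$. Given $\mathcal F_i$, and for $j$ uniform in $\{i,\dots,d\}$, the
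permutation $\sigma\circ(i\,j)$ is uniform among those that agree with $\sigma$ on
$1,\dots,i-1$. So for every function $G$,
\begin{equation}\label{eq:doob}
 \EE[G|\mathcal F_i]-\EE[G|\mathcal F_{i-1}]
 =\frac1{d-i+1}\sum_{j\ge i}\EE\big[G(\sigma)-G(\sigma\circ(i\,j))\,\big|\,\mathcal F_i\big].
\end{equation}

\paragraph{Step 1: one transposition.}
The obvious bound on $|\Delta_{ab}|$ is $2H/d$. We gain a factor $\sqrt K$, at the price of
powers of $r$ and $H$:
\begin{equation}\label{eq:local}
 \|\Delta_{ab}\|_r\le c\,\frac{\sqrt r\,H^3}{d\sqrt K}.
\end{equation}
Let $a\ne b$, and condition on $\sigma(a)$ and $\sigma(b)$.

We first bound the conditional mean. Let $G_{a,t}$ be the set of sequences with distinct entries
that have $a$ at position $t$ and avoid $b$. Define $G_{b,t}$ symmetrically. By \eqref{eq:spread},
each of these sets contains $\omega$ with probability between $1/d-H^2/(dK)$ and $1/d$. For a fixed
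sequence $y$, the conditional probability that $\sigma y\in E$ is constant on $G_{a,t}$ and
constant on $G_{b,t}$. The transposition $(a\,b)$ exchanges the two sets. Together they therefore
contribute at most $H^2/(dK)$ in absolute value. The paths that meet $\{a,b\}$ and lie in none of
these sets have probability at most $2H^3/(dK)$. Hence the conditional mean of $\Delta_{ab}$ is at
most $3H^3/(dK)$ in absolute value.

We next bound the fluctuations. For $i\notin\{a,b\}$, let $u_i$ be the probability that $\omega$
contains $i$ and meets $\{a,b\}$. By \eqref{eq:spread}, $u_i\le2H^2/(dK)$ and
$\sum_iu_i\le2H^2/d$. Thus $\sum_iu_i^2\le4H^4/(d^2K)$. For $i,j\notin\{a,b\}$, only paths that
meet both $\{a,b\}$ and $\{i,j\}$ contribute to
$\Delta_{ab}(\sigma)-\Delta_{ab}(\sigma\circ(i\,j))$. This difference is therefore at most
$2(u_i+u_j)$ in absolute value. Expose the remaining values of $\sigma$ in decreasing order of
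$u_i$. By \eqref{eq:doob}, the martingale increments are bounded by $4u_i$. Azuma's inequality now
gives \eqref{eq:local}.

\paragraph{Step 2: a deviation bound that scales with $\EE F$.}
Let $D_i$ be the increments \eqref{eq:doob} for $G=F$. Since $d^{1/r}\le2$,
\begin{equation}\label{eq:max}
 \big\|\max_i|D_i|\big\|_r\le2\max_{a,b}\|\Delta_{ab}\|_r .
\end{equation}
Put $F_a(\sigma)=\PP(a\in\omega,\ \sigma\omega\in E\mid\sigma)$. Then $\Delta_{ij}\le F_i+F_j$ and
$\sum_aF_a\le HF$. Hence $(D_i)_+\le\EE[A_i|\mathcal F_i]$, where
\[
 A_i=\frac1{d-i+1}\sum_{j\ge i}(F_i+F_j),\qquad \sum_iA_i\le(2+\ln d)HF .
\]
Moreover $\sum_i|D_i|=2\sum_i(D_i)_+-(F-\EE F)\le2\sum_i(D_i)_++\EE F$. The dual Doob inequality
gives
\begin{equation}\label{eq:sum}
 \Big\|\sum_i|D_i|\Big\|_r\le c\,rH\ln d\;\|F\|_r .
\end{equation}
Now use $\sum_iD_i^2\le\max_i|D_i|\cdot\sum_i|D_i|$ in Burkholder's inequality, followed by the
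Cauchy--Schwarz inequality. By \eqref{eq:local}, \eqref{eq:max} and \eqref{eq:sum},
\[
 \|F-\EE F\|_r^2\le\eta\,\|F\|_r,\qquad \eta:=c\,\frac{r^{7/2}H^4\ln d}{d\sqrt K}.
\]
Since $\|F\|_r\le\EE F+\|F-\EE F\|_r$, we conclude that
\begin{equation}\label{eq:bernstein}
 \|F-\EE F\|_r\le\sqrt{\eta\,\EE F}+\eta .
\end{equation}

\paragraph{Step 3: mutual information.}
Let $M$ take at most $2^S$ values, with $(M,\sigma)$ independent of $\omega$. We claim that
\begin{equation}\label{eq:info}
 I(M;\sigma\omega)\le c\,(H\ln d)^2\eta .
\end{equation}
Let $\nu$ be the law of $\sigma\omega$, and let $\nu_m$ be its law given $M=m$. Both give the same
law to the pattern, and $\nu$ is uniform given the pattern. Hence $g=\nu_m/\nu\le d^H$.

The values $m$ with $\PP(M=m)<2^{-r}$ have total probability at most $d^{-2}$. They contribute at
most $d^{-2}H\ln d$ to the mutual information, and $d^{-2}\le\eta$ because $K\le d$.

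For any other $m$, the conditional law of $\sigma$ has density at most $2^r$. Jensen's inequality
and \eqref{eq:bernstein} then give, for every set $E$,
\[
 |\nu_m(E)-\nu(E)|\le2\|F-\EE F\|_r\le2\sqrt{\eta\,\nu(E)}+2\eta .
\]
Apply this to $E=\{2^j<g-1\le2^{j+1}\}$ and to $E=\{2^j<1-g\le2^{j+1}\}$, for $j\in\mathbb Z$. The
left side is at least $2^j\nu(E)$, so $\min(2^j,4^j)\,\nu(E)\le16\eta$. Now
\[
 \KL(\nu_m\|\nu)=\EE_\nu[g\ln g-g+1],\qquad
 g\ln g-g+1\le\min\{(g-1)^2,\ |g-1|\,H\ln d\}.
\]
Each of these sets therefore contributes $O(\eta H\ln d)$. Only $O(H\ln d)$ of them are nonempty
and have $2^j\ge1/d$, and the others contribute $O(d^{-2})$ in total. This proves \eqref{eq:info}.

\paragraph{Step 4: the stream.}
Let $M_t$ be the memory after $t$ paths of the first stream, with law $\mu_t$. Let $\mu'_t$ be the
corresponding law for the second stream. The $t$-th path has the same marginal law in both
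streams, and in the second stream it is independent of the preceding memory. Data processing and
the chain rule give
\[
 \KL(\mu_t\|\mu'_t)\le\KL(\mu_{t-1}\|\mu'_{t-1})+I(M_{t-1};\sigma\omega^t).
\]
Summing over $t$ and using \eqref{eq:info} proves the theorem. \qed

\section{Proof of Theorem~\ref{th:lowersmall}}

\paragraph{The chains.}
Let $J\ge2$ be the least power of two that is at least $(d/S^7)^{C/(C+4)}$, and put $K=d/J$. Then
\begin{equation}\label{eq:JK}
 S^{7/2}K^{-1/2}+J^{-2/C}\le3\,(d/S^7)^{-2/(C+4)} .
\end{equation}
Put $q=1/\ln d$, $\tau=q^2/C$ and $q'=q/C-\tau$. Fix $u\in\{-1,1\}^J$ with zero sum. Identify
$\Omega$ with $\{1,\dots,J\}\times\{1,\dots,K\}$, and define for $h\in\{0,1\}$
\[
 R_h=(1-q)I+\frac qJ\one\one^\top+h\,\frac{q-q'}Juu^\top,\qquad
 Q_h=R_h\otimes\frac{\one\one^\top}K,\qquad
 P_h=(1-\tau)Q_h+\frac\tau d\one\one^\top .
\]
These matrices are symmetric and stochastic, and the entries of $Q_h$ are at most $1/K$. All
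non-trivial eigenvalues of $R_0$ equal $1-q$. In $R_1$, one of them is replaced by $1-q'$. So the
gap of $P_0$ is at least $q$, while the gap $g$ of $P_1$ satisfies
$2\gamma_0\le q'\le g<q'+\tau=q/C$.

Hypothesis $h$ is the stationary chain $P_h$, relabelled by a uniform permutation. By
Fact~\ref{fact:slow}, it suffices to bound from below the number $n'$ of states read by a test
with advantage $0.4$. We may assume that $n'\le d^2$.

A path of $P_h$ is a concatenation of independent stationary paths of $Q_h$, whose lengths are
geometric with parameter $\tau$. With probability at least $1-1/d$, the first $n'$ lengths are at
most $H=\lceil3\ln d/\tau\rceil=O(\ln^4d)$. We condition on such lengths, whose law does not depend
on $h$. By Theorem~\ref{th:pattern} and Pinsker's inequality, relabelling these $n'$ paths
independently changes the advantage by at most
\begin{equation}\label{eq:adv1}
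 \tO\Big(\sqrt{n'S^{7/2}/(d\sqrt K)}\Big).
\end{equation}
It remains to compare the laws of the patterns.

\paragraph{The patterns.}
Write $\mathrm{Hel}^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. A path of $Q_h$ has the form
$(y_t,\xi_t)_t$. Here $y$ is a path of $R_h$, and the $\xi_t$ are independent uniform variables,
independent of $y$. Call a pair $s<t$ a \emph{match} if $\xi_s=\xi_t$. Given $\xi$, the pattern is
determined by the indicators of $y_s=y_t$ over the matches. By convexity, we may bound
$\mathrm{Hel}^2$ conditionally on $\xi$ and then average. If there is no match, the two laws
coincide.

Exactly one match occurs with probability at most $H^2/K$. Let $s<t$ be that match, and put
$z=(1-q)^{t-s}$ and $\zeta=\ln(1-q')/\ln(1-q)$. We have $(1-q)^2/C\le\zeta\le1/2$, and hence
$J^{-2\zeta}\le e^2J^{-2/C}$. The indicator of $y_s=y_t$ has mean $p_h=\tr(R_h^{t-s})/J$, and
\[
 0\le p_1-p_0\le\frac{z^\zeta}J,\qquad
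 Jp_0=1+(J-1)z\ge\max(1,Jz)\ge(Jz)^{2\zeta},\qquad 1-p_0\ge\frac q2 .
\]
The conditional squared Hellinger distance is therefore at most
\[
 (p_1-p_0)^2\Big(\frac1{p_0}+\frac1{1-p_0}\Big)\le J^{-1-2\zeta}+\frac2{qJ^2}
 =O\big(J^{-1-2/C}\ln d\big).
\]

Two or more matches occur with probability at most $H^4/K^2$. Write $R_h=(1-q)I+qR'_h$, where
$R'_h$ is stochastic with entries at most $2/J$. Couple the two chains so that they use $R'_h$ at
the same times. Under each hypothesis, with probability at least $1-H^2/J$, every such step leads
to a value of $y$ not seen before. When this happens under both hypotheses, the two patterns
agree. The conditional squared Hellinger distance is thus at most $4H^2/J$.

Since $JK=d$, the patterns of one path satisfy
$\mathrm{Hel}^2=\tO\big((J^{-2/C}+K^{-1})/d\big)$. The quantity $\mathrm{Hel}^2$ is subadditive
over independent paths, and total variation is at most $\mathrm{Hel}$. Together with
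\eqref{eq:adv1}, this gives
\[
 0.4\le\frac1d+\tO\bigg(\sqrt{\frac{n'}d\Big(S^{7/2}K^{-1/2}+J^{-2/C}\Big)}\bigg).
\]
In this proof all hidden factors are powers of $\ln d$. By \eqref{eq:JK},
$n'\ge(\ln d)^{-c}\,d\,(d/S^7)^{2/(C+4)}$. Since $g\ge1/(2\ln^2d)$, the theorem follows from
Fact~\ref{fact:slow}. \qed

\end{document}
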